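# The Price of an Exact Outlier Budget in Online Outlier-Robust PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

In online outlier-robust PCA, each arriving point is either marked as an outlier or embedded in $r$ dimensions. For inliers of rank $k$ and at most $z$ outliers, Zhu and Shen (2022) exceed both $k$ and $z$ by logarithmic factors and ask whether this can be improved. We show that if only $z$ points may be marked, the dimension can no longer be $k$ times a polylogarithm. For every constant $a$ and all large $k$, there is a $z$ for which every algorithm that succeeds with probability $1-z^{-3}$ needs $r\ge k^{1+\Omega_a(1/\log\log k)}\log^a z$. This holds with noiseless inliers, $n=2z$ points and unlimited computation.

The exact budget is nevertheless attainable. On noiseless streams fixed in advance, a randomized algorithm meets it with $r=O(k^2\log n\log z)$, in time polynomial for fixed $k$. For fixed $k\ge3$ and $n=2z$, we prove that its $\log^2z$ growth is optimal at the above success probability. For deterministic algorithms on noiseless streams with $3\le k\le z$, the optimal dimension is $\Theta(\sqrt{kz})$.

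## 1. Introduction

A robust PCA algorithm may discard some points and must represent the rest in few dimensions. Offline, with unlimited time, it can discard $z$ points and use $k$ dimensions. Online, it may discard an inlier before recognizing the subspace that contains it. To stay within a budget of $z$, it must then make up for this by embedding an outlier. We ask how many dimensions this takes.

**Online PCA.** Boutsidis et al. (2015) introduced the model in which each point is embedded on arrival and an isometry is fitted afterwards. Bhaskara et al. (2019) obtained multiplicative error by residual-based sampling, and Braverman et al. (2020) developed related online sampling methods. Zhu and Shen (2022) allowed outliers. Their second open question asks whether the logarithmic excess in marks and dimension can be reduced, and it points to the $(1+\epsilon)z$ marks attainable offline. The lower-bound example in their appendix concerns one sampling rule. We know of no published lower bound that covers all algorithms for their problem.

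**PCA with outliers.** Bhaskara and Kumar (2018) obtain a constant approximation offline with $(1+\epsilon)z$ marks and dimension $O(k\log(n/z)+k/\epsilon)$. Building on Hardt and Moitra (2013), they also prove conditional hardness for very small or zero $\epsilon$. Those obstacles are computational. Ours are unconditional and come from the online decisions alone.

**Irrevocable choices.** Awerbuch et al. (1996) studied committing to a few options so as to collect their future payoffs, and obtained tight bounds that are products of two logarithms. Our $\log^2z$ lower bound adapts their approach. Subspaces differ from separate options because a sum of subspaces can contain many points that lie in none of the summands. Controlling this effect is the main difficulty in our superlinear bound.

### 1.1. Main results

**Assumption 1.** The columns $A_1,\dots,A_n\in\mathbb R^d$ are fixed in advance and arrive in order. On seeing $A_t$, the algorithm irrevocably either puts $t$ in the marked set $M$ or outputs some $y_t\in\mathbb R^r$.

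**Assumption 2.** All but at most $z$ columns are inliers. In the *noiseless* case, the inlier matrix $A_{\rm in}$ has rank at most $k$. In the *noisy* case, $\|A_{\rm in}-\mathrm{SVD}_k(A_{\rm in})\|_F^2\le\xi$ and $\|A_{\rm in}\|_F^2\le e^L\xi$, where $\xi>0$ and $L\ge1$. The algorithm knows all these parameters, as well as $n$ and $d$.

As in Zhu and Shen (2022), the *error* is
$$\min_{\Phi^T\Phi=I}\ \sum_{t\text{ inlier},\ t\notin M}\|A_t-\Phi y_t\|^2 .$$
The *full error* is the same quantity summed over all $t\notin M$.

Let $3\le k\le z$, $z\ge8$ and $1/z\le\epsilon\le1$. A *test instance* is a noiseless instance with $n=d=2z$ and entries in $\{0,\dots,z\}$. An algorithm is **$\epsilon$-tight** if at least one of the following holds.

- On every test instance, with probability at least $1-z^{-3}$, it marks at most $(1+\epsilon)z$ points and has error at most $z^{-20}$.
- On every test instance, with probability at least $1/2$, it marks at most $(1+\epsilon)z$ points and has full error at most $z^{-20}$.

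An exact budget is covered by $\epsilon=1/z$. The error tolerance is not a real restriction. A test instance is also a noisy instance with $\xi=z^{-21}$ and $L=O(\log z)$, so an error guarantee of $z\xi$ suffices. The outputs $y_t$ need not be projections.

**Theorem 1.** *Let $k$ exceed an absolute constant, let $m=\lfloor\ln k/(8\ln\ln k)\rfloor$, and let $1\le D\le m/2$ be an integer. If $\log_2(1/\epsilon)\ge2^Dm^4$, then every $\epsilon$-tight algorithm has*
$$r\ge\frac k{100}\binom mD .$$
*In particular, for every integer $a\ge1$ there is $c_a>0$ with the following property. For all large $k$ there is a $z\ge k$ such that every $(1/z)$-tight algorithm has $r\ge k^{1+c_a/\log\log k}(\log_2z)^a$.*

Zhu and Shen's dimension bounds have the form $k\cdot\mathrm{poly}(L)$, plus a term logarithmic in the inverse failure probability. Theorem 1 shows that no such bound holds with $z$ marks, even if we allow polynomial factors in $\log k$, $\log z$, $\log n$ and $\log d$.

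The next bound also applies to small $k$.

**Theorem 2.** *If $\epsilon\le\min\{k^{-2},2^{-16}\}$, then every $\epsilon$-tight algorithm has $r=\Omega(k\log^2(1/\epsilon))$.*

We complement these bounds with an algorithm.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and $z\ge2$. Put $K=k$ and $\xi=0$ in the noiseless case, and $K=\lceil10kL\rceil$ in the noisy case. Algorithm 1 uses $r=O(K^2\log n\log z)$ dimensions and time $n^{O(K)}\mathrm{poly}(d)$. With probability at least $1-n^{-5}$, it marks at most $z$ points and has full error $O(\xi\log z)$.*

Thus, for fixed $k\ge3$, the optimal dimension of a $(1/z)$-tight algorithm is $\Theta(\log^2z)$. Randomization is essential for this.

**Theorem 4.** *Every deterministic $(1/z)$-tight algorithm has $r=\Omega(\sqrt{kz})$. For $z\ge k$, a deterministic algorithm with $r=O(\sqrt{kz})$ marks at most $z$ points and has zero full error on every noiseless instance.*

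*Table 1. Comparison with the source paper. The lower bounds are for $(1/z)$-tight algorithms.*

| Result | Marks | Dimension | Error |
|---|---|---|---|
| Zhu and Shen (2022), Theorem 5 | $O(zL)$ | $O(kL)$ | $O(\xi L)$ |
| Theorem 1 | $z$ | cannot be $k\cdot\mathrm{polylog}(z)$ | $z^{-20}$ |
| Theorem 2, large $z\ge k^2$ | $z$ | $\Omega(k\log^2z)$ | $z^{-20}$ |
| Theorem 3, noiseless | $z$ | $O(k^2\log n\log z)$ | $0$ |
| Theorem 3, noisy | $z$ | $O(k^2L^2\log n\log z)$ | $O(\xi\log z)$ |
| Theorem 4, deterministic and noiseless | $z$ | $\Theta(\sqrt{kz})$ | $0$ |

### 1.2. Overview of main techniques

**1) From embedding to covering.** Two spare dimensions allow any two points to be inliers. The algorithm must therefore preserve all inner products among unmarked points, which forces those points to have rank below $2r$. It must also leave nearly as many points unmarked as the best $(k-2)$-dimensional subspace contains.

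**2) A subspace that encodes a polynomial.** We hide a subspace that records the values of a random polynomial. Each stage of the stream reveals one coefficient. As in Reed's (1954) decoder, this coefficient can be read from many disjoint blocks of values, a property central to locally decodable codes (Katz and Trevisan, 2000). The same hidden subspace serves every stage, while the algorithm has to buy new dimensions in each.

**3) Preventing shared dimensions.** The algorithm might choose many local polynomials with few distinct values, and so cover many points cheaply. We prevent this by evaluating at the ring elements $(Y-\alpha)^{m^2}$. Expansion of multiplicity codes (Kalev and Ta-Shma, 2022) then shows that the number of dimensions needed is proportional to the number of local polynomials chosen.

**4) Paying for marks with disagreements.** Our algorithm runs two copies of a variant of the shrinking dartboard (Geulen et al., 2010). Bhaskara et al. (2023) showed that the better of two random experts can have constant regret. We also need few switches, and we need both properties with high probability (compare Altschuler and Talwar, 2018). A time-reversal argument charges each switch to points covered by only one copy, and these points pay for the marked inliers.

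### 1.3. Notations

We write $[m]=\{1,\dots,m\}$ and $\kappa=k-2$. For a stream $P$, let $\mathrm{opt}(P)$ be the largest number of its points, counted with multiplicity, that lie in a subspace of dimension at most $\kappa$. A stream is *short* if it has at most $z$ points, all in $\{0,\dots,z\}^z$.

### 1.4. Roadmap

Section 2 describes the hard streams and the algorithm. Section 3 proves Theorems 1–3 from four lemmas, and Section 4 concludes. The appendices prove these lemmas and Theorem 4.

## 2. Main Constructions

### 2.1. The polynomial stream

Take $k,m,D,\epsilon$ as in Theorem 1, and put $T=\binom mD$. Choose a prime $q\in[m^7,2m^7]$. Since $m^{8m}\le k$, we have $q^m\le\kappa$. Set
$$w=\lfloor\kappa/q^m\rfloor,\qquad j=wq^D,\qquad\text{so that}\quad \kappa/2\le wq^m\le\kappa .$$
For $\alpha\in\mathbb F_q$, let $\psi_\alpha=(Y-\alpha)^{m^2}\in\mathbb F_q[Y]$. If $g$ is a polynomial in variables $X_i$ over $\mathbb F_q[Y]$, write $g[p]\in\mathbb F_q[Y]$ for its value at $X_i=\psi_{p_i}$.

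**Coordinates.** There is one real coordinate for each triple $(p,\sigma,\iota)$, where $p\in\mathbb F_q^m$, $\sigma\in\mathbb F_q[Y]$ has degree below $2m^3$, and $\iota\in[w]$.

**Cells.** A *cell* $(S,u,g)$ consists of:

- a set $S\subseteq[m]$ of size $D$;
- a *block* $u\in\mathbb F_q^{[m]\setminus S}$;
- a *view* $g$, which is a multilinear polynomial in $(X_i)_{i\in S}$ whose coefficients have degree below $m^3$ in $Y$.

The *color* of the cell is the coefficient of $\prod_{i\in S}X_i$ in $g$. The cell uses the $j$ coordinates $(p,g[p],\iota)$ for which $p$ agrees with $u$ outside $S$.

The number of cells is $N\le2^mq^{m+2^Dm^3}$. Put $\Lambda=\epsilon^{-1/4}\le z^{1/4}$. The logarithms of $N$, of $k2^m$ and of the number of coordinates are all $O(2^Dm^3\log m)$, whereas $\log_2\Lambda\ge2^Dm^4/4$. For large $k$, all three numbers are therefore at most $\Lambda$. With $s=\lfloor z/\Lambda\rfloor$, we get
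$$sN\le z,\qquad s\ge\max\{jN,\ \epsilon z,\ k2^m\}.\tag{1}$$

**Points.** Fix a prime $\pi\in(s,2s]$. Each cell has $s$ points, supported on its $j$ coordinates. Their entries are $(1,\nu,\dots,\nu^{j-1})$ reduced modulo $\pi$, for $\nu\in[s]$. Any $j$ of these points are linearly independent over $\mathbb R$, since their Vandermonde determinant is nonzero modulo $\pi$.

**Stream.** There is one stage for each of the $T$ sets $S$, in a fixed order. In stage $S$, draw $x_S$ independently and uniformly from the $q^m$ polynomials in $\mathbb F_q[Y]$ of degree below $m$. Then present all points of all cells $(S,u,g)$ of color $x_S$. The stream is short by (1).

**Hidden subspace.** Let $f=\sum_Sx_S\prod_{i\in S}X_i$. The coordinates $(p,f[p],\iota)$ span a subspace of dimension $wq^m\le\kappa$. For any $S$ and $u$, substitute $X_i=\psi_{u_i}$ in $f$ for all $i\notin S$. The result is a view of color $x_S$, since its coefficients have degree below $m+Dm^2\le m^3$. Its cell lies in the hidden subspace. Hence every outcome $P$ satisfies
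$$\mathrm{opt}(P)\ge sTq^{m-D}.\tag{2}$$

### 2.2. The tournament stream

Take $\epsilon$ as in Theorem 2. Let $H=\lfloor\frac18\log_2(1/\epsilon)\rfloor$ and $s_i=2^i\lceil\epsilon z\rceil$.

The stream has epochs $i=1,\dots,H$. Epoch $i$ consists of $\kappa$ independent tournaments, each on $2^H$ new coordinate vectors. A tournament has $H+1$ rounds. In each round, every surviving vector is presented $s_i$ times. Between rounds, a uniformly random half of the survivors is eliminated.

The length is at most $8\kappa2^{2H}\epsilon z\le8\epsilon^{1/4}z\le z$, so the stream is short. The $\kappa$ winners of epoch $i$ account for $\kappa(H+1)s_i$ points.

### 2.3. An algorithm with an exact budget

An *expert* is a set $I\subseteq[n]$ of size at most $K$. Its residual at time $t$ is
$$\rho_t(I)=\mathrm{dist}\big(A_t,\ \mathrm{span}\{A_v:v\in I,\ v\le t\}\big)^2 .$$
Put $\ell=(K+11)\lceil\ln(n+1)\rceil$, so there are at most $e^\ell$ experts.

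The algorithm works in phases, each with a rate $\beta$. At each step it declares that certain experts *cover* the step. An expert's weight is $e^{\beta c}$, where $c$ is the number of steps it has covered in the current phase. Let $W_t$ be the total weight after step $t$, and let $h_t=\ln(W_t/W_{t-1})\in[0,\beta]$.

A *walker* starts a phase at a uniformly random expert. At step $t$ it moves as follows.

- If its expert covers $t$, it stays (a *hit*).
- Otherwise, with probability $e^{-h_t}$ it stays (a *miss*).
- In the remaining case it moves to an expert that covers $t$, chosen with probability proportional to weight (a *jump*).

The walker *covers* $t$ if it hits or jumps.

**Algorithm 1** Online outlier-robust PCA with $z$ marks

Start with $V=\{0\}$ and $368\ell$ *pardons*. In phase $i=0,1,\dots$, set $\beta=2^{-i-3}$, $\tau=\beta\xi/\ell$ and $Q=0$. Reset the weights and start two independent walkers. For each arriving $A_t$:

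1. Draw $\theta_t$ uniformly from $[0,\tau]$. Expert $I$ covers $t$ if $\rho_t(I)\le\theta_t$. Move both walkers.
2. Add to $V$ every $A_v$ with $v\le t$ whose index belongs to an expert visited so far.
3. If $\mathrm{dist}(A_t,V)^2\le\tau$, *accept* $t$, and increase $Q$ by one unless both walkers cover $t$.
4. If $t$ is not accepted and a pardon remains, spend it and add $A_t$ to $V$. If $t$ is not accepted and no pardon remains, mark $t$.
5. If $t$ is unmarked, output the coordinates of its projection on $V$, padded with zeros.
6. If $Q=600\ell/\beta$, begin the next phase.

The orthonormal basis of $V$ is only ever extended. Taking $\Phi$ to extend the final basis, an unmarked point contributes its squared distance from $V$ at the time of output.

The padding length is the dimension bound proved in Section 3.3. If this bound exceeds $d$, we simply output $A_t$. On the failure event that $V$ outgrows it, the algorithm may act arbitrarily.

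## 3. Performance Guarantee

### 3.1. From embedding to covering

A *strategy of rank $R$* reads a stream and irrevocably keeps some points as they arrive, possibly at random. The kept points must always have rank at most $R$.

**Lemma 5.** *An $\epsilon$-tight algorithm of dimension $r\ge1$ yields a strategy of rank $R=2r$ such that, on every short stream $P$,*
$$\mathbb E[\text{number of kept points}]\ge\tfrac12\big(\mathrm{opt}(P)-\epsilon z-R\big).\tag{3}$$
*If the algorithm is deterministic, so is the strategy.*

### 3.2. Lower bounds

The next lemma says that distinct views mostly use distinct coordinates.

**Lemma 6.** *Let $m$ be large, and fix $S$. For every set $\mathcal G$ of at most $q^{3m}$ views and uniformly random $p\in\mathbb F_q^S$,*
$$\mathbb E_p\,\big|\{g[p]:g\in\mathcal G\}\big|\ge|\mathcal G|/2 .$$

**Proof of Theorem 1.** Run the strategy of Lemma 5 on the polynomial stream. We may assume $R\le k2^m$, since otherwise the bound holds.

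Call a presented cell *full* if at least $j$ of its points are kept. The span of the kept points then contains all $j$ coordinate vectors of that cell. Let $F$ be the number of full cells.

Fix a stage $S$, the strategy's random choices, and all earlier colors. Let $V$ be the span of the points kept before this stage. For each possible value $x$ of $x_S$, define:

- $\mathcal Y_x$, the set of cells that would become full in this stage;
- $V_x\supseteq V$, the resulting span;
- $\Delta_x=\dim V_x-\dim V$.

The sets $\mathcal Y_x$ are disjoint because their colors differ. The space $Z=\sum_xV_x$ contains all coordinate vectors of all their cells, and
$$\dim Z\le R+\sum_x\Delta_x\le(q^m+1)R.\tag{4}$$

Let $\mathcal G_u$ be the set of views that occur with block $u$ in $\bigcup_x\mathcal Y_x$. By Lemma 6, their cells use at least $\frac j2\min\{|\mathcal G_u|,q^{3m}\}$ coordinates. Since $k\le4wq^m$,
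$$(q^m+1)R\le8\cdot2^mq^{2m}w<\tfrac j2q^{3m}.$$
So (4) forces $|\mathcal G_u|<q^{3m}$ for every $u$. Different blocks use disjoint coordinates, and therefore
$$\frac j2\sum_x|\mathcal Y_x|\le R+\sum_x\Delta_x .$$

Divide by $q^m$. The expected number of full cells in this stage is then at most $\frac2j(R/q^m+\mathbb E\Delta_{x_S})$. Over the whole stream the rank increases sum to at most $R$, and there are $T\le q^m$ stages. Hence
$$\mathbb EF\le4R/j.\tag{5}$$

By (1), the number of kept points is at most $sF+jN\le s(F+1)$, and $\epsilon z+R\le2s$. Combining this with (2) and (3) gives
$$\mathbb EF\ge\tfrac12Tq^{m-D}-2\ge\tfrac14Tq^{m-D}.$$
With (5), we obtain $R\ge Twq^m/16\ge T\kappa/32$. Thus $r\ge kT/100$.

For the last assertion, take $D=\lfloor m/2^{a+2}\rfloor$ and $\log_2z=2^Dm^4$, with $\epsilon=1/z$. Then $T\ge(m/D)^D\ge2^{(a+2)D}$. For large $k$,
$$r\ge k(\log_2z)^a\,\frac{2^{2D}}{100m^{4a}}\ge k\,2^D(\log_2z)^a .$$
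Finally, $D=\Omega_a(\log k/\log\log k)$. ∎

**Proof of Theorem 2.** Run the strategy on the tournament stream. Let $\mu_i$ be the expected number of distinct vectors kept in epoch $i$. These vectors are linearly independent, so $\sum_i\mu_i\le R$.

Condition on the history up to the moment a vector is first kept. As long as it is in the tournament, it survives each later elimination with probability $1/2$. It therefore appears in at most two rounds in expectation, counting the current one. So epoch $i$ contributes at most $2s_i\mu_i$ kept points in expectation.

Apply (3) to the prefix that ends with epoch $i$. Since $\epsilon z\le s_i$,
$$2\sum_{i'\le i}s_{i'}\mu_{i'}\ge\tfrac12(\kappa Hs_i-R).$$
Divide by $s_i$ and sum over $i\le H$. The left side is at most $4R$, and the right side is at least $\frac12(\kappa H^2-R)$. Hence $R\ge\kappa H^2/9$. ∎

### 3.3. Upper bound

First, one expert fits the inliers well.

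**Lemma 7.** *Some expert $I^*$ satisfies $\sum_{t\text{ inlier}}\rho_t(I^*)\le10\xi$.*

Second, two walkers gain on the best expert whenever they disagree. For a prefix of a phase, define:

- $\mathrm{Cov}$, the number of steps covered by at least one walker;
- $\mathrm{Dis}$, the number covered by exactly one walker;
- $\mathrm{Best}$, the largest number covered by a single expert.

**Lemma 8.** *Let each of at most $e^\ell$ experts cover a fixed subset of at most $n$ steps, and let $0<\beta\le1/8$. With probability at least $1-8ne^{-\ell}$, the following hold on every prefix. Each of two independent walkers makes at most $2\beta\,\mathrm{Dis}+4\ell$ jumps, and*
$$\mathrm{Cov}\ge\mathrm{Best}+\mathrm{Dis}/4-26\ell/\beta .$$

**Proof of Theorem 3.** Condition on the history before a phase, and imagine that its thresholds and walkers continue to time $n$. Given the thresholds, Lemma 8 applies.

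The expert $I^*$ fails to cover different inliers independently. The expected number of failures is at most $10\xi/\tau=10\ell/\beta$, and there are none if $\xi=0$. By a Chernoff bound, there are at most $20\ell/\beta$ failures except with probability $e^{-\ell}$. For now, assume that these events hold in every phase.

*Marks.* The *surplus* of a set of steps is its number of accepted points minus its number of inliers. Every step covered by a walker is accepted. The counter $Q$ equals $\mathrm{Dis}$ plus the number of accepted steps covered by neither walker. So every prefix of a phase has surplus at least
$$Q/4-46\ell/\beta .$$

A completed phase thus has surplus at least $104\ell/\beta$. The next phase has rate $\beta/2$ and loses at most $92\ell/\beta$. If the stream ends in phase $0$, the total surplus is at least $-368\ell$. If it ends in phase $i\ge1$, the total surplus is at least $12\ell\cdot2^{i+2}\ge2^i$.

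In either case at most $z+368\ell$ points are not accepted. After the pardons, at most $z$ are marked.

*Dimension.* The surplus never exceeds $z$, so there are at most $1+\log_2z$ phases. In a phase, each walker makes at most $2\beta Q+4\ell\le1204\ell$ jumps. Each visited expert adds at most $K$ dimensions. Including the pardons,
$$\dim V=O(K\ell\log z)=O(K^2\log n\log z).$$

*Error.* The error is zero if $\xi=0$, so let $\xi>0$. Let $b_t$ be the residual at time $t$ of the first walker's expert before its move. An accepted point has error at most $\min\{b_t,\tau\}$.

Call a step *lost* if it is accepted and $b_t>\theta_t$. A lost step either increases $Q$ or is a jump of the first walker. So the number $B$ of lost steps in a phase is $O(\ell/\beta)$.

Accepted steps with $b_t>\tau$ are lost, and they contribute at most $\tau B$. A step with $b_t\le\tau$ is always accepted, and it is lost with conditional probability $b_t/\tau$. A Bernoulli variable $\chi$ of mean $\mu$ satisfies $\mathbb Ee^{\mu/2-\chi}\le1$. By the maximal inequality for nonnegative supermartingales, except with probability $e^{-\ell}$,
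$$\sum_{t:\,b_t\le\tau}b_t/\tau\le2B+2\ell .$$
The phase therefore contributes $O(\tau\ell/\beta)=O(\xi)$, and the full error is $O(\xi\log z)$.

At most $n$ phases process a point, so the total failure probability is at most $10n^2e^{-\ell}\le n^{-5}$. Enumerating the experts gives the stated running time. ∎

## 4. Conclusion and Future Work

The number of marks in online outlier-robust PCA can be brought down to $z$, but the dimension cannot then stay within a polylogarithmic factor of $k$. For fixed rank $k\ge3$ on the test instances, the optimal dimension is $\Theta(\log^2z)$ with randomization and $\Theta(\sqrt z)$ without it.

Three questions remain. First, we have not determined the dependence on $k$. Up to factors polylogarithmic in $z$, it lies between $k^{1+\Omega(1/\log\log k)}$ and $k^2$.

Second, we have no lower bound matching the dependence on $L$ in the noisy case.

Third, our lower bounds need either high success probability or control of the full error. They leave open an algorithm that counts only inlier error and may fail with constant probability. Such an algorithm could give a few likely outliers meaningless embeddings.

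## A. Omitted Proofs for the Lower Bounds

**Proof of Lemma 5.** The strategy feeds its stream to the algorithm, using the first $z$ coordinates. It keeps each unmarked point unless doing so would raise the rank above $R$.

Fix a short stream $P$, and a subspace $U$ of dimension at most $\kappa$ containing $\mathrm{opt}(P)$ of its points. Append $z-|P|+\mathrm{opt}(P)\le z$ distinct unit vectors from the last $z$ coordinates. Then append zero vectors until the length is $2z$.

For any two positions $v,t$, possibly equal, declare the inliers to be $A_v$, $A_t$, the zero vectors, and the points of $P$ in $U$. This is a test instance. All these instances have the same matrix, so a single run of the algorithm serves for all of them.

Under the first definition of tightness, take a union bound over at most $4z^2$ pairs. Under the second, use the full error directly. Either way, with probability at least $1/2$, both of the following hold:

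- At most $(1+\epsilon)z$ points are marked.
- For every unmarked pair $v,t$, some isometry reconstructs both points within distance $z^{-10}$.

Assume this event. All points have norm at most $z^2$, so unmarked pairs satisfy
$$|\langle A_v,A_t\rangle-\langle y_v,y_t\rangle|\le3z^{-8}.$$

We now use an integrality argument, as in Clarkson and Woodruff (2009). Suppose that $2r$ unmarked points are linearly independent, so $2r\le2z$. Their Gram matrix is integral and positive definite, so its determinant is at least $1$. Its largest eigenvalue is at most its trace, which is at most $4z^4$.

The Gram matrix of their embeddings has rank at most $r$, and it differs from theirs by at most $6z^{-7}$ in operator norm. So the $r$ smallest eigenvalues are at most $6z^{-7}$. The determinant is then at most $(24z^{-3})^r<1$, a contradiction.

Hence the unmarked points have rank below $R$, and the strategy keeps every unmarked point of $P$. At least $\mathrm{opt}(P)-\epsilon z$ of the first $z+\mathrm{opt}(P)$ points are unmarked. At most $R$ of these are appended unit vectors. This proves (3). ∎

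We use the following published result.

**Theorem 9 (Kalev and Ta-Shma, 2022).** *Let $q$ be prime and let $15\le b+1\le e\le q$ be integers. For a nonempty set $\mathcal F\subseteq\mathbb F_q[Y]$ of polynomials of degree below $e$, the number of distinct tuples $(\alpha,f(\alpha),f'(\alpha),\dots,f^{(b)}(\alpha))$ with $f\in\mathcal F$ and $\alpha\in\mathbb F_q$ is at least*
$$|\mathcal F|\Big(q-\frac{e(b+2)}2\,(q|\mathcal F|)^{1/(b+2)}\Big).$$

**Proof of Lemma 6.** Throughout, $\alpha$ is uniform in $\mathbb F_q$.

*Step 1: single polynomials.* Take $b+1=m^2$ and $e=3m^3$ in Theorem 9. The residue $f\bmod\psi_\alpha$ determines the listed derivatives. For large $m$, we have $q^{(3m+1)/(m^2+1)}\le2$ and $3m^3(m^2+1)\le q/m$. So every set $\mathcal F$ of at most $q^{3m}$ polynomials of degree below $3m^3$ satisfies
$$\mathbb E_\alpha|\mathcal F\bmod\psi_\alpha|\ge(1-1/m)|\mathcal F|.\tag{6}$$

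*Step 2: tuples.* Let $\mathcal A$ be a set of at most $q^{3m}$ tuples of a common length, whose entries are polynomials of degree below $2m^3$. Choose independent uniform polynomials $\lambda_i$ of degree below $6m$, and map a tuple $a$ to $\sum_i\lambda_ia_i$.

Two distinct tuples collide with probability at most $q^{-6m}$, since $\mathbb F_q[Y]$ is an integral domain. Some choice of the $\lambda_i$ therefore makes the map injective on $\mathcal A$. The images have degree below $3m^3$, and their residues modulo $\psi_\alpha$ are determined by $a\bmod\psi_\alpha$. Hence (6) also holds for $\mathcal A$.

*Step 3: substituting one variable.* Let $\mathcal G'$ be a set of at most $q^{3m}$ multilinear polynomials with coefficients of degree below $2m^3$. Choose a variable $X$ and write each member as $a+Xb$, where $a$ and $b$ do not involve $X$. For $\nu\ge1$, let $\mathcal A_\nu$ consist of those $a$ that occur with at least $\nu$ different $b$. Then $\sum_\nu|\mathcal A_\nu|=|\mathcal G'|$.

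Consider the images $a+\psi_\alpha b$. Different residues $a\bmod\psi_\alpha$ give different images. For a fixed $a$, different $b$ give different images. In each residue class, choose the $a$ that occurs with the most $b$. This shows that the number of images is at least
$$\sum_\nu|\mathcal A_\nu\bmod\psi_\alpha| .$$
By Step 2, applied to coefficient tuples, its expectation is at least $(1-1/m)|\mathcal G'|$.

*Step 4: all variables.* Apply Step 3 to the $D$ variables in turn. The sets never grow, and the coefficient degrees stay below $m^3+Dm^2\le2m^3$. The expected final size is at least $(1-1/m)^D|\mathcal G|\ge|\mathcal G|/2$. ∎

## B. Omitted Proofs for Algorithm 1

**Proof of Lemma 7.** In the noiseless case, take the indices of a greedily chosen basis of the inliers.

In the noisy case, we use residual-based sampling (Bhaskara et al., 2019) with a determinant potential (Cohen et al., 2016). Put $\eta=\xi/(kL)$ and scan the inliers in order. Let $\sigma_t$ be the squared distance of $A_t$ from the span of the points selected so far. Select $t$ with probability $p_t=\min\{1,\sigma_t/\eta\}$. Let $I$ be the selected set, and let $C$ have the columns $A_t/\sqrt{p_t}$ for $t\in I$.

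Each column of $C$ has squared distance at least $\eta$ from the span of the earlier columns. By the matrix determinant lemma, it at least doubles $\det(\mathrm{Id}+CC^T/\eta)$. Let $\Pi$ project orthogonally to the best rank-$k$ subspace of the inliers. Hadamard's inequality, in a basis adapted to this subspace, gives
$$|I|\ln2\le k\ln\Big(1+\frac{\|C\|_F^2}{k\eta}\Big)+\frac{\|\Pi C\|_F^2}\eta .$$
We have $\mathbb E\|C\|_F^2\le e^L\xi$ and $\mathbb E\|\Pi C\|_F^2\le\xi$. Jensen's inequality yields
$$\mathbb E|I|\le\frac{k\ln(1+Le^L)+kL}{\ln2}\le5kL .$$

A selected point has residual zero, and an unselected inlier has residual $\eta p_t$. So $\mathbb E\sum_{t\text{ inlier}}\rho_t(I)\le\eta\,\mathbb E|I|$. Some outcome therefore satisfies
$$|I|+\eta^{-1}\sum_{t\text{ inlier}}\rho_t(I)\le10kL,$$
which gives both required bounds. ∎

**Proof of Lemma 8.** Number the steps of the phase from $1$, and fix a prefix $[t]$. By induction, a walker's position after step $v$ is distributed proportionally to the weights. Indeed, an expert that does not cover $v$ has its probability multiplied by $W_{v-1}/W_v$, and the remaining mass is shared among the covering experts in proportion to weight.

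The walker is a Markov chain, and it has two useful descriptions.

- *Forward in time,* a jump at $v$ is possible only if the expert before the step does not cover $v$. Its probability is then $1-e^{-h_v}\le h_v$.
- *Backward in time,* a jump at $v$ is possible only if the expert after the step covers $v$. By Bayes' rule, its probability is then $1-e^{-(\beta-h_v)}\le\beta-h_v$.

For a fixed $B\subseteq[t]$, let $J(B)$ count the jumps in $B$, and let $J=J([t])$. Conditioning one step at a time, in the appropriate direction, gives for $\lambda>1$
$$\mathbb E\Big[\lambda^{J(B)}\exp\Big(-(\lambda-1)\sum_{v\in B:\ \text{miss or jump}}h_v\Big)\Big]\le1,\tag{7}$$
$$\mathbb E\Big[\lambda^{J(B)}\exp\Big(-(\lambda-1)\sum_{v\in B:\ \text{hit or jump}}(\beta-h_v)\Big)\Big]\le1.\tag{8}$$
For $0<\lambda<1$, we also have
$$\mathbb E\Big[\lambda^{J}\exp\Big((1-\lambda)\sum_{v\le t:\ \text{miss}}h_v\Big)\Big]\le1.\tag{9}$$
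To check (9), put $x=e^{-h_v}$. At a step that is not a hit, the factor has conditional mean $x^\lambda+\lambda(1-x)\le1$. By Markov's inequality, each variable in (7)–(9) is at most $e^\ell$ except with probability $e^{-\ell}$.

*Jumps.* Condition on the other walker, and let $B$ be the set of steps in $[t]$ that it covers. Apply (7) to $B$ and (8) to $[t]\setminus B$, both with $\lambda=2$. Our walker's misses in $B$ and its covered steps outside $B$ are exactly the disagreements. Hence
$$J\ln2\le\beta\,\mathrm{Dis}+\beta J+2\ell .$$
Since $\ln2-\beta>1/2$, this gives $J\le2\beta\,\mathrm{Dis}+4\ell$.

*Coverage.* Let $G$ be the number of steps that our walker covers. Apply (8) to $[t]$ with $\lambda=13/12$, and apply (9) with $\lambda=11/12$. Since $12\ln(12/11)-12\ln(13/12)<1/8$,
$$\beta G-\ln\frac{W_t}{W_0}=\sum_{\text{hit or jump}}(\beta-h_v)-\sum_{\text{miss}}h_v\ \ge\ -\frac J8-24\ell .$$
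Also $\ln(W_t/W_0)\ge\beta\,\mathrm{Best}-\ell$. With the bound on $J$, this yields
$$G\ge\mathrm{Best}-\mathrm{Dis}/4-26\ell/\beta .$$

For the two walkers, $\mathrm{Cov}=(G_1+G_2+\mathrm{Dis})/2$, which gives the claimed inequality. We used four events per walker and prefix, so a union bound completes the proof. ∎

## C. Omitted Proofs for Deterministic Algorithms

**Proof of Theorem 4.** For the lower bound, take the deterministic strategy of Lemma 5. Repeat one coordinate vector until it is kept, then move to a new one, and stop after $z$ points. Since the strategy is deterministic, this stream $P$ can be fixed in advance.

At most $R$ points are kept, and at most $R+1$ distinct vectors appear. Hence
$$\mathrm{opt}(P)\ge z\min\{1,\kappa/(R+1)\}.$$
Inequality (3) with $\epsilon=1/z$ gives $\mathrm{opt}(P)\le3(R+1)$. So $R+1\ge\min\{z/3,\sqrt{\kappa z/3}\}=\Omega(\sqrt{kz})$.

For the upper bound, let $s=\lceil\sqrt{z/k}\rceil$. Maintain linearly independent lists $I_1,\dots,I_s$, in the manner of the forest decomposition of Nagamochi and Ibaraki (1992). Append each point to the first list whose span does not contain it, if there is one.

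Each list contains at most $k$ inliers, so $\sum_i|I_i|\le z+ks$. Every point of $I_s$ lies in the span of each earlier list. Thus $|I_s|\le|I_i|$ for all $i$, and $|I_s|\le k+z/s$.

Mark the points appended to $I_1,\dots,I_{s-1}$, except for the first $ks$ of them. At most $z$ points are marked. Every unmarked point is either one of these $ks$ exceptions or lies in the span of $I_s$. The unmarked points therefore have rank at most $ks+k+z/s=O(\sqrt{kz})$. Outputting their coordinates in an incrementally built orthonormal basis gives zero full error. ∎
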